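# The Price of the Softmax: Minimax Novelty Flags for Randomly Withheld Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The CP-POL pipeline reports a point as NOVEL when the softmax over its $k$ observed labels is unconfident. Its positive guarantees assume that novel points are less confident than known ones. We ask how much of this assumption can be proved when the classifier is Bayes optimal and the withheld classes are random. Define the *deficit* of a novelty flag as the most by which its false positive rate can exceed its true positive rate. We show that (i) every flag that is nonconstant on positive softmax vectors has positive deficit, (ii) among flags that fire on the uniform vector and not on a one-hot vector, the least deficit is exactly $1/\big(k(1+\frac12+\dots+\frac1{k-1})\big)$, while that of the maximum-softmax flag tends to one, (iii) for Gaussian evidence, flags with deficit of this optimal order are consistent down to the detection boundary, and (iv) for independent evidence, one monotonicity condition is necessary and sufficient for all confidence scores to be at least as good as chance. The optimal flag fires on large prediction sets rather than empty ones.

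## 1 Introduction

A classifier trained on part of a label space must signal when none of its labels applies. The usual signal is low softmax confidence, and the usual benchmark withholds some classes and checks whether they are flagged. A minimal requirement is that novel points be flagged at least as often as known points. In testing terms, the flag should be unbiased.

Ngnie's CP-POL combines this signal with split conformal prediction. That paper shows that detection needs assumptions, postulates a margin or tail-dominance condition on the score (its Theorems 3.6 and 3.7), and tests the method with 80 observed and 20 withheld classes. A random choice of the withheld classes already makes known and novel classes exchangeable. We ask how close to unbiased this alone can make a flag that sees only the softmax.

Earlier work falls into three groups. Hendrycks & Gimpel (2017) proposed the maximum softmax probability (MSP), and Liu et al. (2020) and Vaze et al. (2022) found that unnormalized logits often do better. Fang et al. (2022) and Li et al. (2025) give impossibility results and failure modes for unrestricted out-of-distribution data. Among conformal methods, Xie et al. (2025) use label frequencies. Munim et al. (2026) use exchangeable labels, and note that their argument does not apply to scores that depend on the candidate set, as the softmax does. We know of no result that determines the cost of normalization over all flags.

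First, we find that cost exactly, including when only the ratios of the top $r$ probabilities are available (Theorem 3.3). Second, we show that it persists for every number of withheld classes and for perfectly symmetric classes, and that only constant flags avoid it (Theorem 3.5). Third, we characterize when the usual confidence scores point the right way, and when CP-POL's tail-dominance condition holds (Theorems 4.2 and 4.3). Fourth, we show that a deficit of optimal order is compatible with the optimal detection boundary (Theorem 5.2).

With 80 observed classes, the optimal deficit is about $0.0025$. An MSP flag with confidence cutoff above one half has deficit above $0.98$.

## 2 Setup and notation

Let $2\le k<K$. A *problem* is a family of class-conditional laws $P_1,\dots,P_K$, with densities $p_y$ with respect to a common measure. The label $Y$ is uniform and $X\sim P_Y$. The observed set $\mathcal Y_{\rm obs}$ is a uniformly random $k$-subset, independent of $(X,Y)$. The Bayes softmax is
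$$\widehat f_y(x)=\frac{p_y(x)}{\sum_{j\in\mathcal Y_{\rm obs}}p_j(x)},\qquad y\in\mathcal Y_{\rm obs},$$
taken to be uniform if the denominator vanishes.

A *flag* is a permutation-invariant Borel function $\phi$ from probability vectors of length $k$ to $[0,1]$. Its value is the probability of reporting NOVEL. Put
$$\mathrm{FPR}=\mathbb E[\phi(\widehat f(X))\mid Y\in\mathcal Y_{\rm obs}],\qquad \mathrm{TPR}=\mathbb E[\phi(\widehat f(X))\mid Y\notin\mathcal Y_{\rm obs}],$$
$$\mathrm{Def}(\phi)=\sup\,(\mathrm{FPR}-\mathrm{TPR}),$$
where the supremum is over all $K>k$ and all problems. Identical classes show that $\mathrm{Def}(\phi)\ge0$.

Let $u_n$ be the vector that is uniform on $n$ of the $k$ labels. A flag is *proper* if $\phi(u_k)=1$ and $\phi(u_1)=0$. It has *depth* $r$ if it depends only on the ratios among the $r$ largest probabilities. Every flag has depth $k$.

CP-POL thresholds the score $s=1-\max_y\widehat f_y$, since its conformal set $C_{\rm known}$ is empty exactly when $s$ exceeds the calibration quantile. The *MSP flag* $\mathbf 1\{s>t\}$ is proper for $0<t<1-1/k$.

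For $2\le r\le k$, write
$$H_n=\sum_{j=1}^n\frac1j,\qquad h_{k,r}=\sum_{j=k-r+1}^{k-1}\frac1j,\qquad \beta_{k,r}=\frac1{k\,h_{k,r}}.$$
Thus $\beta_{k,k}=1/(kH_{k-1})\sim1/(k\log k)$, while $\beta_{k,r}\to1/(r-1)$ for fixed $r$.

## 3 Theoretical framework

### 3.1 The minimax flag

#### 3.1.1 Definition and procedure

**Definition 3.1** (Harmonic Flag). *Fix $\rho\in(0,1]$ and $2\le r\le k$. Let $N(v)=\#\{y:v_y<\rho\max_j v_j\}$. Let $J$ be a random rank with $\Pr(J=j)=1/(j\,h_{k,r})$ for $k-r<j<k$. The harmonic flag is*
$$\phi_{\rho,r}(v)=\Pr\big(J>N(v)\big).$$

The event $J>N(v)$ says that the $J$-th smallest probability is at least $\rho\max_j v_j$. Hence the flag is proper and has depth $r$. It fires more often as the set of plausible labels $\{y:v_y\ge\rho\max_j v_j\}$ grows.

---

**Algorithm 1** Conformal prediction with the harmonic flag

**Require:** softmax vector $\widehat f(x)$, conformal set $C_{\rm known}(x)$, ratio $\rho$, depth $r$

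1. Draw $J$ as in Definition 3.1.
2. Let $\sigma$ be the $J$-th smallest entry of $\widehat f(x)$ divided by the largest.
3. If $\sigma\ge\rho$, return $C_{\rm known}(x)\cup\{\texttt{NOVEL}\}$. Otherwise return $C_{\rm known}(x)$.

---

#### 3.1.2 The exact minimax deficit

Draw a uniform $(k+1)$-subset $B$ of the classes, a uniform $Y\in B$, and $X\sim P_Y$. For $i\in B$, let $\eta_i=\Pr(Y=i\mid X,B)$, which is proportional to $p_i(X)$. Let $\phi_{-i}$ be the value of the flag at $X$ when the observed set is $B\setminus\{i\}$.

**Lemma 3.2** (Swap Identity). *For every flag and every problem,*
$$\mathrm{FPR}-\mathrm{TPR}=\frac1k\,\mathbb E\sum_{i,l\in B:\ \eta_i>\eta_l}(\eta_i-\eta_l)(\phi_{-l}-\phi_{-i}).$$

*Proof.* Let $U$ be uniform on $B\setminus\{Y\}$. Then $(X,B\setminus\{Y\})$ has the law of $(X,\mathcal Y_{\rm obs})$ given a novel label, and $(X,B\setminus\{U\})$ has its law given a known label. So
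$$\mathrm{FPR}-\mathrm{TPR}=\frac1k\,\mathbb E\sum_{i\ne l}\eta_i(\phi_{-l}-\phi_{-i}).$$
Now pair the terms $(i,l)$ and $(l,i)$. $\square$

**Theorem 3.3** (Exact Price of the Softmax). *For all $2\le r\le k$,*
$$\min\{\mathrm{Def}(\phi):\phi\text{ proper of depth }r\}=\beta_{k,r},$$
*and every harmonic flag $\phi_{\rho,r}$ attains the minimum. On a problem whose $K$-class Bayes error is $\varepsilon$, that flag satisfies*
$$\mathrm{FPR}-\mathrm{TPR}\le\beta_{k,r}\min\{1,(1+1/\rho)\varepsilon\}.\tag{3.1}$$

*Proof.* **Upper bound.** Let $A_i$ be the set of classes counted by $N$ when the observed set is $B\setminus\{i\}$. Suppose $\eta_i>\eta_l$. Passing from $B\setminus\{i\}$ to $B\setminus\{l\}$ replaces $\eta_l$ by a larger number, so the maximum does not decrease. Hence $A_l\supseteq A_i\setminus\{l\}$.

If $l\notin A_i$, this gives $\phi_{-l}\le\phi_{-i}$. If $l\in A_i$, it gives
$$\phi_{-l}-\phi_{-i}\le\Pr(J=|A_i|)\le\frac1{|A_i|\,h_{k,r}}.$$
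For fixed $i$, the sum over $l$ in Lemma 3.2 is therefore at most $\eta_i/h_{k,r}$. Summing over $i$ gives $\mathrm{FPR}-\mathrm{TPR}\le\beta_{k,r}$.

For the refinement, index $B$ so that $\eta_1\ge\eta_2\ge\cdots$. If $\eta_2<\rho\eta_1$, then $\phi_{-l}=0$ for every $l\ne1$, so the terms with $i=1$ are nonpositive. Otherwise $\eta_1\le(1-\eta_1)/\rho$. In both cases the double sum is at most $(1+1/\rho)(1-\eta_1)/h_{k,r}$. Finally, $\mathbb E[1-\eta_1]$ is the Bayes error given $(X,B)$, which is at most $\varepsilon$.

**Lower bound.** Take $K=k+1$ and $1\le n<k$. Let $X$ be a uniformly random set of $n+1$ classes containing $Y$. A novel point has softmax $u_n$. A known point has softmax $u_n$ if the withheld class lies in $X$, which has probability $n/k$, and $u_{n+1}$ otherwise. On this problem,
$$\mathrm{FPR}-\mathrm{TPR}=\Big(1-\frac nk\Big)\big(\phi(u_{n+1})-\phi(u_n)\big).\tag{3.2}$$
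A proper flag of depth $r$ has $\phi(u_r)=\phi(u_k)=1$. Therefore
$$1=\sum_{n=1}^{r-1}\big(\phi(u_{n+1})-\phi(u_n)\big)\le\mathrm{Def}(\phi)\sum_{n=1}^{r-1}\frac k{k-n}=\frac{\mathrm{Def}(\phi)}{\beta_{k,r}}.\qquad\square$$

**Discussion.** Taking $n=\lfloor1/(1-t)\rfloor$ in (3.2) shows that the MSP flag has deficit at least $1-n/k$. For fixed $t$ this tends to one as $k$ grows.

Lemma 3.2 also holds for symmetric rules that see the unnormalized densities. A rule that is nonincreasing in each density, such as a fixed threshold on the energy $-\log\sum_{y\in\mathcal Y_{\rm obs}}p_y$, makes every term nonpositive. The deficit $\beta_{k,k}$ is thus due entirely to normalization.

#### 3.1.3 Thresholds that vary with the split

Theorem 3.3 fixes $\rho$ before the classes are drawn. Benchmarks often compute the area under the ROC curve (AUROC) within each split and then average. The harmonic score is protected under this metric too.

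**Proposition 3.4** (Split-Averaged AUROC). *For $r=k$ and every problem, the score $\sigma$ of Algorithm 1 has split-averaged AUROC at least $\frac12-\frac2k$.*

*Proof.* Let $\sigma_{-l}(x)$ be the score for the observed set $B\setminus\{l\}$. Let $\sigma_B(x)$ be the $J$-th smallest of the $k+1$ numbers $p_y(x)$, $y\in B$, divided by the largest. With the same $J$, we have $\sigma_{-l}\ge\sigma_B$.

Rank $B$ by increasing $p_y(x)$, breaking ties in a fixed way. Suppose $l$ has rank $j\le k$, so that deleting it preserves the maximum. With $N$ the count of Definition 3.1 on $B$,
$$\Pr(\sigma_{-l}\ge\rho)-\Pr(\sigma_B\ge\rho)=\Pr(J=N)\mathbf 1\{j\le N\}\le\Pr(J=j)$$
for every $\rho\in(0,1]$. For rank $k+1$ the difference is at most one. So the Kolmogorov distances $e_l(x)$ between the laws of $\sigma_{-l}(x)$ and $\sigma_B(x)$ satisfy $\sum_le_l(x)\le2$.

Let $(l,i)$ be a uniform ordered pair of distinct classes in $B$. Draw $X_l\sim P_l$ and $X_i\sim P_i$ independently, each with its own $J$. With $c(a,b)=\mathbf 1\{a>b\}+\frac12\mathbf 1\{a=b\}$, the averaged AUROC is
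$$\mathbb E\,c\big(\sigma_{-l}(X_l),\sigma_{-l}(X_i)\big)\ge\mathbb E\,c\big(\sigma_B(X_l),\sigma_B(X_i)\big)-\mathbb E\,e_l(X_i).$$
The first term on the right is $1/2$ by symmetry. The second is at most $2/k$, because $l$ is uniform on $k$ classes given $(B,i,X_i)$. $\square$

### 3.2 Fundamental limits under independent evidence

The lower bound above uses a single withheld class and exact ties. We now show that the obstruction does not depend on these features.

Let $G$ be a law on $\mathbb R$ with $m_G=\int e^z\,dG(z)<\infty$, and put $dG^*=e^z\,dG/m_G$. In the *evidence problem* of $G$, the feature $X\in\mathbb R^K$ has independent coordinates given $Y$. Coordinate $Y$ has law $G^*$ and the others have law $G$.

Then $p_y(x)\propto e^{x_y}$, so the observed coordinates are the Bayes logits. Write $\phi(L)$ for the flag applied to the softmax of $L$. For $L\sim G^{\otimes k}$,
$$\mathrm{TPR}_G=\mathbb E\,\phi(L),\qquad\mathrm{FPR}_G=\frac{\mathbb E\big[\phi(L)\sum_je^{L_j}\big]}{k\,m_G}.\tag{3.3}$$
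These rates are the same for every $K>k$ and every split. Define
$$\mathrm{Def}_{\rm ev}(\phi)=\sup_G(\mathrm{FPR}_G-\mathrm{TPR}_G),\qquad\omega(\phi)=\sup_G\mathrm{TPR}_G-\inf_G\mathrm{TPR}_G.$$
We have $0\le\mathrm{Def}_{\rm ev}\le\mathrm{Def}$. A proper flag that is continuous at $u_1$ has $\omega=1$: take $G$ to be a point mass, and then uniform on a very long interval. This includes the MSP and harmonic flags.

**Theorem 3.5** (No Unbiased Softmax Flag). *Let $\phi$ be any flag of depth $r$. For every $p\in(0,1)$,*
$$\mathrm{Def}_{\rm ev}(\phi)\ge\frac{\omega(\phi)-\Pr\{\mathrm{Bin}(k,1-p)<r\}}{k\log(1/p)}.\tag{3.4}$$
*Moreover:*

*(a) If $\mathrm{Def}_{\rm ev}(\phi)=0$, then $\phi$ is constant on positive probability vectors.*

*(b) $\mathrm{Def}_{\rm ev}(\phi)\ge\big(\omega(\phi)-3H_r^{-1/3}\big)\beta_{k,r}$.*

*(c) If $\mathrm{TPR}_G-\mathrm{FPR}_G=\delta>0$ for some $G$, then $\omega(\phi)\ge\delta^2/4$.*

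**Discussion.** By (b) and Theorem 3.3, the minimax deficit among flags with $\omega=1$ is $(1+o(1))\beta_{k,r}$ as $r\to\infty$. This holds for every prescribed $K>k$, and even on evidence problems alone.

The proof, in Appendix A, shows that $\mathrm{FPR}-\mathrm{TPR}$ is proportional to the derivative of $\mathrm{TPR}$ along an exponential tilt. Up to translation, tilting can carry a law close to any given law into one close to any other. A softmax cannot see translations, so its TPR cannot be monotone along all such paths.

The MSP flag remains far from optimal here. Take $0<t<1/2$ and $G=\frac1k\delta_0+(1-\frac1k)\mathrm{Unif}[-2n,-n]$. As $n\to\infty$, $G^*$ converges to $\delta_0$ in total variation, and with probability tending to one the flag fires exactly when at least two logits are zero. Its deficit is therefore at least
$$\Pr\{\mathrm{Bin}(k-1,\tfrac1k)\ge1\}-\Pr\{\mathrm{Bin}(k,\tfrac1k)\ge2\}=(1-1/k)^k\ge\tfrac14.$$

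## 4 When confidence points the right way

We next identify the evidence laws on which ordinary confidence scores need no correction.

### 4.1 A necessary and sufficient condition

Sort the logits as $L_{(1)}\ge\dots\ge L_{(k)}$, with gaps $\gamma_i=L_{(i)}-L_{(i+1)}$. A *confidence flag* is a flag that is nonincreasing in every gap. Widening a gap increases every partial sum of the sorted softmax. So the class includes thresholds on MSP, entropy and Gini impurity at any temperature, as well as the logit margin and the harmonic flags.

**Assumption 4.1** (Regular evidence). *$G$ has a bounded, continuous, positive density $g$ with $\int|z|(1+e^z)g(z)\,dz<\infty$, and is translated so that $m_G=1$.*

Using $G$ and $G^*$ also for distribution functions, define
$$R(z)=G(z)-G^*(z),\qquad\kappa(z)=R(z)/g(z).$$
Since $R'=(1-e^z)g$ and $R(\pm\infty)=0$, both $R$ and $\kappa$ are positive.

**Theorem 4.2** (The Gamma Boundary). *Under Assumption 4.1:*

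*(a) $\mathrm{TPR}_G\ge\mathrm{FPR}_G$ for all $k\ge2$ and all confidence flags if and only if $\kappa$ is nondecreasing.*

*(b) The reverse inequality holds for all $k\ge2$ and all confidence flags if and only if $\kappa$ is nonincreasing.*

*(c) $\kappa$ is constant if and only if $e^{L_1}$ has a gamma law. In that case $\mathrm{TPR}_G=\mathrm{FPR}_G$ for every flag.*

The proof is in Appendix B.

### 4.2 Consequences for CP-POL

Let $F_{\rm known}$ and $F_{\rm nov}$ be the laws of $s$. Ngnie's Theorem 3.7 assumes that $dF_{\rm nov}/dF_{\rm known}\ge\lambda>1$ above some $t_0$. We call this *tail dominance* when $t_0<1-1/k$, since larger $t_0$ make it vacuous.

**Theorem 4.3** (When Tail Dominance Holds). *Under Assumption 4.1, tail dominance holds if and only if*
$$\lambda_k:=\frac{\int g(z)^k\,dz}{\int e^zg(z)^k\,dz}>1.$$
*It holds for every $k$ if $\kappa$ is nondecreasing and nonconstant. It fails for every $k$ if $\kappa$ is nonincreasing.*

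*Proof.* The differences $d_j=L_j-L_k$ have novel and known densities
$$\int\prod_jg(z+d_j)\,dz\qquad\text{and}\qquad\frac1k\sum_i\int e^{z+d_i}\prod_jg(z+d_j)\,dz.$$
Both are positive. Both are continuous, by dominated convergence after substituting $z\mapsto z-d_i$ in the $i$-th term. Their ratio at $d=0$ is $\lambda_k$. The regions $\{s\ge t_0\}$ shrink to $d=0$ as $t_0\uparrow1-1/k$. So $dF_{\rm nov}/dF_{\rm known}$ tends to $\lambda_k$ at this endpoint, which proves the equivalence.

If $\kappa$ is monotone, Stieltjes integration by parts gives
$$\int(1-e^z)g^k\,dz=\frac1k\int\kappa^{1-k}\,d(R^k)=-\frac1k\int R^k\,d(\kappa^{1-k}).$$
The boundary terms are multiples of $Rg^{k-1}$ and vanish. The last expression is positive for nondecreasing nonconstant $\kappa$, and nonpositive for nonincreasing $\kappa$. $\square$

High accuracy scales the deficit down but does not remove it.

**Corollary 4.4** (Accurate Classifiers). *Over problems with Bayes error at most $\varepsilon\in(0,1)$, the minimax deficit of proper depth-$r$ flags lies between $\varepsilon\beta_{k,r}$ and $2\varepsilon\beta_{k,r}$.*

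*Proof.* The upper bound is (3.1) with $\rho=1$.

For gamma evidence of shape $a$, the exponentiated true coordinate has shape $a+1$. By a union bound and Markov's inequality, the Bayes error is at most
$$(K-1)\Pr\{\mathrm{Beta}(a,a+1)\ge\tfrac12\}\le2Ka.$$
Fix $\varepsilon'<\varepsilon$. Toss a coin independent of $Y$ and record it in the feature. With probability $\varepsilon'$ use a problem from (3.2), and otherwise use gamma evidence with $2Ka\le\varepsilon-\varepsilon'$. The Bayes error is at most $\varepsilon$. By Theorem 4.2(c), $\mathrm{FPR}-\mathrm{TPR}$ is $\varepsilon'$ times (3.2). Telescope as before and let $\varepsilon'\uparrow\varepsilon$. $\square$

**Discussion.** Theorem 4.2 also bears on estimating the novel mass $\pi_{\rm nov}$. The lower bound in Ngnie's equation (3.1) has numerator
$$F_{\rm mix}(t)-F_{\rm known}(t)=\pi_{\rm nov}\big(\mathrm{FPR}(t)-\mathrm{TPR}(t)\big).$$
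It is thus positive only at thresholds where MSP is worse than chance, and is uninformative whenever $\kappa$ is nondecreasing. In that regime one needs the other tail, $\pi_{\rm nov}\ge1-F_{\rm mix}(t)/F_{\rm known}(t)$, as in Blanchard et al. (2010).

## 5 Worked examples

The examples below are analytic. We report no experiments.

### 5.1 Three regimes

**Lemma 5.1** (Curvature Test). *Under Assumption 4.1, suppose $g=e^{-V}$ with $V\in C^1$. If $w\mapsto V'(\log w)$ is concave, then $\kappa$ is nondecreasing. If it is convex, then $\kappa$ is nonincreasing.*

*Proof.* For $c>0$ put $D=R-cg=g(\kappa-c)$, so that $D'=(1-e^z+cV')g$. In the concave case, the set where $D'>0$ is an interval. So $D$ is nonincreasing, then increasing, then nonincreasing, with some pieces possibly empty.

In particular $g$ has limits at $\pm\infty$. These are zero by integrability, so $D(\pm\infty)=0$. Hence $D\le0$ on the first piece and $D\ge0$ on the last, and a positive value of $D$ is never followed by a negative one. As $c$ was arbitrary, $\kappa$ is nondecreasing. In the convex case, apply the argument to $-D$. $\square$

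**Gaussian classes.** Let $X\sim\mathcal N(\mu e_Y,I_K)$. The Bayes logits are evidence with $G=\mathcal N(-\mu^2/2,\mu^2)$, and $V'(\log w)$ is concave. Every confidence flag is at least as good as chance. Tail dominance holds, with $\lambda_k=\exp\{\mu^2(k-1)/(2k)\}$.

**Gamma classes.** Let the coordinates be independent gamma variables with a common scale, of shape $a+b$ for the true class and $a$ otherwise. The Bayes logits are $b\log X_j$ plus a constant, and $V'(\log w)$ is an increasing affine function of $w^{1/b}$. For every $a>0$ and every $k$:

| Signal | Every confidence flag has | Tail dominance |
|---|---|---|
| $b>1$ | TPR ≥ FPR | holds |
| $b=1$ | TPR = FPR | fails |
| $0<b<1$ | TPR ≤ FPR | fails |

### 5.2 Power at the Gaussian detection boundary

A coin toss has deficit zero, so a small deficit is only useful if it comes with power.

**Theorem 5.2** (Consistency at the Optimal Order). *Consider Gaussian classes with $\mu=c\sqrt{2\log k}$, where $c>1$ is fixed and $k\to\infty$.*

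*(a) There are harmonic flags with $\mathrm{TPR}\to1$, $\mathrm{FPR}\to0$ and $\mathrm{Def}=O(1/(k\log k))$. For $c>2$, one can take $r=k$.*

*(b) Any flags with $\mathrm{TPR}-\mathrm{FPR}\to1$ have $\mathrm{Def}\ge(\frac14-o(1))/(k\log k)$.*

*Proof.* Put $z_k=\sqrt{2\log k}$ and fix $0<\xi<c-1$, with $\xi>1$ if $c>2$. Choose
$$\rho=e^{-\mu(1+\xi)z_k},\qquad k-r=\lfloor k^{1-\xi^2}\rfloor.$$
Then $h_{k,r}\sim\min(\xi^2,1)\log k$, so Theorem 3.3 bounds the deficit. The count $N$ is the number of observed coordinates lying more than $(1+\xi)z_k$ below their maximum.

For a novel point, the maximum is at most $z_k$ with probability tending to one. On that event $N\le\#\{j\in\mathcal Y_{\rm obs}:X_j<-\xi z_k\}$, and this count has mean $o(k^{1-\xi^2})$. By Markov's inequality, $N\le k-r$ with probability tending to one, in which case the flag fires.

For a known point, the cutoff is at least $(c-1-\xi)z_k+O_P(1)$, which diverges. So $N/k\to1$ in probability, and the flag, which is at most $\log(k/N)/h_{k,r}$, tends to zero. This proves (a).

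Part (b) follows from Theorem 3.5(b) and (c) with $r=k$. $\square$

For $c<1$, the total variation distance between $\mathcal N(0,I_k)$ and $\frac1k\sum_j\mathcal N(\mu e_j,I_k)$ tends to zero (see Ingster & Suslina, 2003). No function of the observed logits is then consistent, so the range $c>1$ cannot be lowered.

## 6 Discussion

### 6.1 Limitations and interpretations

**The classifier.** We assume balanced classes and Bayes probabilities. The upper bound $\beta_{k,r}$ needs less: it suffices that the logits of all splits are restrictions of one vector, up to shifts, and that this vector orders classes as the posterior does. Retrained networks need not satisfy this, particularly in their smallest probabilities.

**The threshold.** Theorem 3.3 averages over splits at a fixed $\rho$. For evidence problems it holds on every split and for every $\rho$, so $\rho$ may be calibrated on independent data. For general problems with split-dependent thresholds, we prove only Proposition 3.4.

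### 6.2 Relation to other work

The blindness in Theorem 4.2(c) is the independence of gamma proportions from their sum, whose converses are due to Lukacs (1955) and Khatri & Rao (1968). Parts (a) and (b) give the corresponding one-sided statements. Their proof uses the kernel identity of Stein (1986), and is an infinitesimal form of the comparison of proportions and spacings under the star and dispersive orders (Marshall et al., 1967; Bartoszewicz, 1986). Exponential tilting up to changes of scale was studied by Balkema et al. (1999).

Comparing a top score with lower-ranked ones is familiar from cohort normalization (Auckenthaler et al., 2000) and recent detectors (Liu et al., 2023; Liang et al., 2025). To our knowledge, the harmonic weights and their minimax property are new.

### 6.3 Future research directions

Three quantities remain undetermined: the exact minimax deficit for a prescribed $K>k+1$, the sharp constant in Theorem 5.2, and the best guarantee at a false positive rate calibrated separately on each split.

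### 6.4 Conclusion

Random withholding does not make any informative softmax flag unbiased, but it allows a proper flag to come within exactly $1/(kH_{k-1})$. Reaching this value requires the small probabilities: ratios among the top $r$ alone cost about $1/(r-1)$ when $r\ll k$.

## A Detailed proof of Theorem 3.5

**Step 1: the tilting identity.** Let $\nu$ be an evidence law. For $\theta\in[0,1]$ set
$$M(\theta)=\int e^{-\theta e^z}d\nu(z),\qquad d\nu_\theta=\frac{e^{-\theta e^z}d\nu}{M(\theta)},\qquad m_\theta=\int e^z\,d\nu_\theta=-(\log M)'(\theta).$$
Since $\int e^z\,d\nu<\infty$, we may differentiate under the integral. By (3.3),
$$\frac d{d\theta}\mathrm{TPR}_{\nu_\theta}=-\mathbb E_{\nu_\theta}\Big[\phi(L)\Big(\sum_je^{L_j}-km_\theta\Big)\Big]=-km_\theta\big(\mathrm{FPR}_{\nu_\theta}-\mathrm{TPR}_{\nu_\theta}\big).$$
Integrating over $[0,1]$ and using $M(0)=1$ gives
$$\mathrm{TPR}_{\nu_0}-\mathrm{TPR}_{\nu_1}\le k\,\mathrm{Def}_{\rm ev}(\phi)\log\frac1{M(1)}.\tag{A.1}$$

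**Step 2: joining two arbitrary laws.** Let $G_-$ and $G_+$ be evidence laws with quantile functions $Q_-$ and $Q_+$. For independent uniforms $U_1,\dots,U_k$ define
$$L_j^{(n)}=\begin{cases}Q_+(U_j)+n,&U_j>p,\\ Q_-(U_j/p)-n,&U_j\le p.\end{cases}$$
Apply (A.1) to their common law $\nu$, and let $n\to\infty$.

Almost surely $\exp(-e^{L_j^{(n)}})\to\mathbf 1\{U_j\le p\}$, so $M(1)\to p$. When all $U_j\le p$, the common shift $-n$ does not affect $\phi$. Bounded convergence therefore gives $\mathrm{TPR}_{\nu_1}\to\mathrm{TPR}_{G_-}$.

Suppose instead that at least $r$ of the $U_j$ exceed $p$. For large $n$, the top $r$ entries of $L^{(n)}$ are then the top $r$ entries of $(Q_+(U_j))_{j\le k}$, shifted by $n$. Since $\phi$ has depth $r$, Fatou's lemma gives
$$\liminf_n\mathrm{TPR}_{\nu_0}\ge\mathrm{TPR}_{G_+}-\Pr\{\mathrm{Bin}(k,1-p)<r\}.$$
Taking the supremum over $G_-$ and $G_+$ proves (3.4).

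**Part (a).** Multiply (3.4) by its denominator and let $p\downarrow0$. This gives $\omega=0$, so $\mathrm{TPR}_G$ equals a constant $c$. Taking $G=\sum_{i\le k}a_i\delta_{z_i}$, the homogeneous polynomial
$$\sum_{i_1,\dots,i_k}a_{i_1}\cdots a_{i_k}\big(\phi(z_{i_1},\dots,z_{i_k})-c\big)$$
vanishes on the simplex, and hence identically. Its coefficient of $a_1\cdots a_k$ is $k!\,(\phi(z_1,\dots,z_k)-c)$.

**Part (b).** Let $T$ be the $r$-th smallest of $k$ independent standard exponentials. Then $\Pr\{\mathrm{Bin}(k,1-e^{-\tau})<r\}=\Pr(T>\tau)$. By memorylessness, $T$ is a sum of independent exponentials with rates $a,\dots,k$, where $a=k-r+1$. Hence
$$\bar h:=\mathbb ET=h_{k,r}+\frac1k,\qquad\mathrm{Var}\,T\le\frac{\bar h}a\le\frac{\bar h^2}{H_r}.$$
The last step uses $a\bar h=\sum_{i=1}^r\frac a{a+i-1}\ge H_r$.

Take $\zeta=H_r^{-1/3}$ and $p=e^{-(1+\zeta)\bar h}$. Chebyshev's inequality bounds the binomial probability in (3.4) by $\zeta$. Also $h_{k,r}/\bar h\ge1-1/r\ge1-\zeta$. If $\omega\ge\zeta$, then
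$$\mathrm{Def}_{\rm ev}(\phi)\ge\frac{\omega-\zeta}{(1+\zeta)k\bar h}\ge(\omega-\zeta)(1-\zeta)^2\beta_{k,r}\ge(\omega-3\zeta)\beta_{k,r}.$$
If $\omega<\zeta$, the claim follows from $\mathrm{Def}_{\rm ev}\ge0$.

**Part (c).** Compactly supported laws are dense in total variation. So $\omega$ is also the oscillation of $\mathbb E\phi(L)$ over all i.i.d. laws on $\mathbb R$. Let $q(x)$ be this expectation under $(1-x)G+xG^*$.

The polynomial $q$ has degree at most $k$ and Bernstein coefficients in $[0,1]$, the first two being $\mathrm{TPR}_G$ and $\mathrm{FPR}_G$. Hence $q'(0)=-k\delta$ and $|q''|\le2k^2$ on $[0,1]$. At $x=\delta/(2k)$,
$$\omega\ge q(0)-q(x)\ge k\delta x-k^2x^2=\delta^2/4.\qquad\square$$

## B Detailed proof of Theorem 4.2

**An identity.** Both $G$ and $G^*$ have finite first moments, so $\mathbb E\kappa(L_1)=\int R<\infty$. For Lipschitz $h$, integration by parts gives
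$$\int h\,dG^*-\int h\,dG=\int h'R=\mathbb E[\kappa(L_1)h'(L_1)].$$
Let $\psi$ be a smooth function of the gaps with bounded gradient. The known law of the logits is the average over $j$ of the law with $G^*$ in coordinate $j$. Apply the identity in each coordinate, using that ties have probability zero:
$$\mathbb E_{\rm known}\psi(\gamma)-\mathbb E_{\rm nov}\psi(\gamma)=\frac1k\sum_{i=1}^{k-1}\mathbb E_{\rm nov}\Big[\big(\kappa(L_{(i)})-\kappa(L_{(i+1)})\big)\,\partial_i\psi(\gamma)\Big].\tag{B.1}$$

**Sufficiency in (a) and (b).** For a smooth confidence flag, $\partial_i\psi\le0$. So (B.1) is nonpositive when $\kappa$ is nondecreasing, and nonnegative when $\kappa$ is nonincreasing.

For a general confidence flag, put $\psi_\epsilon(\gamma)=\mathbb E\psi(\gamma+\epsilon Z)$, where $Z$ has a smooth density compactly supported in $(0,1)^{k-1}$. These functions are smooth and nonincreasing, have bounded gradients, and converge to $\psi$ almost everywhere. Both laws of $\gamma$ have densities, so the inequalities pass to the limit.

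**Necessity in (a) and (b).** Assume the inequality in (a). For $i<j$, apply it to the confidence flags $\mathbf 1\{L_{(i)}-L_{(j)}\le d\}$ and integrate over $d\ge0$. This shows that $L_{(i)}-L_{(j)}$ has at least as large a mean for known points as for novel points. Taking $\psi=\gamma_i+\dots+\gamma_{j-1}$ in (B.1) gives
$$\mathbb E_{\rm nov}\,\kappa(L_{(i)})\ge\mathbb E_{\rm nov}\,\kappa(L_{(j)}).$$

Fix $z>z'$, and let $k\to\infty$ with $i/k\to1-G(z)$ and $j/k\to1-G(z')$. The variable $G(L_{(i)})$ has law $\mathrm{Beta}(k+1-i,i)$, whose density tends to zero uniformly outside each neighbourhood of $G(z)$. The function $\kappa\circ G^{-1}$ is continuous and integrable on $(0,1)$. So the left side tends to $\kappa(z)$, and likewise the right side tends to $\kappa(z')$. Thus $\kappa$ is nondecreasing. Reversing the inequalities proves necessity in (b).

**Part (c).** If $\kappa\equiv1/a$, then $g=aR$, so $g'=a(1-e^z)g$ and $g\propto\exp(az-ae^z)$. This says that $e^{L_1}$ is gamma with shape and rate $a$. Conversely, for this density $g$ and $aR$ have the same derivative and both vanish at $-\infty$, so $\kappa\equiv1/a$.

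For i.i.d. gamma variables, the vector of proportions is independent of the sum. Equation (3.3) then gives $\mathrm{FPR}_G=\mathrm{TPR}_G$ for every flag. $\square$
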